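\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\title{Polynomial ham-sandwich cuts of nearly optimal degree\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial ham-sandwich theorem bisects $k$ finite sets in $\R^d$ by a
polynomial of degree $O(k^{1/d})$, but its topological proof supplies no
efficient algorithm. For every fixed $d$ we give a deterministic
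polynomial-time algorithm that exactly bisects $k$ sets of at most $n$
rational points by a polynomial of degree $O(k^{1/d}\log 2n)$. The number $k$
is part of the input. To our knowledge, the best previous degree bound in
polynomial time was $O(k\log 2n)$. If an error $\varepsilon<1/2$ is allowed
in the proportion of each set, the degree is
$O(k^{1/d}\log(1/\varepsilon))$, which is optimal in order for fixed
$\varepsilon$. The construction uses no topology. It moves the mean and the
covariance of a Gaussian random polynomial until its signs are almost
determined. For generic samples with suitably divisible class sizes, it gives
strictly balanced trees in polynomial time and converts a Gaussian-smoothed
bisector into an exact one of higher degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The polynomial ham-sandwich theorem and its search problem}

Let $X_1,\ldots,X_k$ be nonempty finite sets in $\R^d$, which we call
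\emph{classes}. Write $n_i=|X_i|$ and $n=\max_i n_i$. A nonzero polynomial
$f$ \emph{bisects} $X_i$ if each of the regions $f>0$ and $f<0$ contains at
most $n_i/2$ of its points. The bisection is \emph{strict} if, in addition,
$f$ has no zero on $X_i$. We ask how to compute one polynomial of small
degree that bisects all the classes.

Existence follows from the theorem of Stone and Tukey~\cite{StoneTukey};
see~\cite{GuthKatz,KMS} for its finite form.

\begin{theorem}[Polynomial ham-sandwich theorem]\label{thm:classical}
If $\binom{d+D}{d}-1\ge k$, then any $k$ finite sets in $\R^d$ have a common
bisector of degree at most $D$.
\end{theorem}

Throughout the paper $d$ is fixed. The symbol $C_d$ and the constants in
$O(\cdot)$ depend on $d$ alone. Theorem~\ref{thm:classical} then gives degree
$O(k^{1/d})$, and this order is necessary. Indeed, put
$t=\lfloor k^{1/d}\rfloor$ and make each point of the grid
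$\{1,\ldots,t\}^d$ a class. A polynomial that leaves no class entirely on one
open side vanishes on the grid, so its degree is at least $t$.

The exponent $1/d$ is the source of the polynomial partitions of Guth and
Katz~\cite{GuthKatz}. Our motivation comes from a use of the theorem that
requires exact halves. Musin~\cite{MusinTrees} studies classification trees
in which every cut bisects every class, and observes that the search for a
cut is troublesome already for four classes in the plane. He proposes to
smooth the points by Gaussians and to follow a homotopy of the balance
equations, as in~\cite{MusinFinding}. That method has no general bound on the
number of steps, and the passage from smoothed masses to exact counts may
need an exhaustive search. We give a continuation method that overcomes both
difficulties, at the price of a logarithmic factor in the degree.

\subsection{Earlier algorithms}

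After lifting the points by $k$ monomials, one can apply the exact algorithm
of Lo, Matou\v{s}ek, and Steiger~\cite{LMS}. The exponent in its running-time
bound grows linearly with $k$. There is a reason to expect difficulty at the
degree given by Theorem~\ref{thm:classical}. For $d=1$ the problem contains
necklace splitting between two thieves, which Filos-Ratsikas and Goldberg
proved PPA-complete~\cite{FRG}.

Two relaxations are known to be tractable. Agarwal, Matou\v{s}ek, and
Sharir~\cite{AMS} keep the degree $O(k^{1/d})$ and weaken the balance. Their
randomized algorithm leaves at most $7/8$ of a class on either side, for at
least half of the classes. This is enough for range searching, but it says
nothing about the remaining classes. Alon and Graur~\cite{AlonGraur} keep
exact balance and use more cuts: they split a necklace with $O(k\log 2n)$
cuts in polynomial time. Projection onto a line turns their division into a
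bisector of degree $O(k\log 2n)$ in any dimension. The projection discards
the exponent $1/d$.

\subsection{Bisection with a logarithmic excess of degree}

Our main result retains both exact balance and the exponent. Call a
probability measure \emph{rational} if it is supported on a finite subset of
$\Q^d$ and has rational weights. Running times count bit operations, and
polynomials are given by the full lists of their rational coefficients.

\begin{theorem}[Polynomial bisection in polynomial time]\label{thm:main}
For every fixed $d\ge1$ there are deterministic algorithms with the following
properties.
\begin{enumerate}
\item[(a)] Given classes $X_1,\ldots,X_k\subset\Q^d$ of size at most $n$, the
first algorithm finds a common bisector of degree at most
\[
 C_d\,k^{1/d}\log 2n
\]
in time polynomial in the length of the input.
\item[(b)] Given rational probability measures $\mu_1,\ldots,\mu_k$ and a
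rational number $0<\varepsilon<1/2$, the second algorithm finds a nonzero
polynomial $f$ of degree at most $C_d\,k^{1/d}\log(1/\varepsilon)$ such that
\[
 \mu_i(f>0)\le\tfrac12+\varepsilon,\qquad
 \mu_i(f<0)\le\tfrac12+\varepsilon\qquad(1\le i\le k).
\]
Its running time is polynomial in the length of the input and in
$1/\varepsilon$.
\end{enumerate}
\end{theorem}

No general position is assumed. The grid example shows that the degree in (b)
has optimal order for every fixed $\varepsilon$, and that the degree in (a)
is optimal up to the logarithm. For $d=1$ we recover the orders obtained by
Alon and Graur. For $d\ge2$ we know of no earlier polynomial-time algorithm
for exact bisection with degree $k^{1-c}(\log 2n)^{O(1)}$ for any $c>0$.

\subsection{Method and outline}

A centred Gaussian random polynomial bisects every class in expectation. We
begin with such a polynomial and remove its randomness while controlling the
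$k$ expected counts. Two operations alternate.

The first reduces the rank of the covariance. It subtracts a small rank-one
matrix from the covariance and moves the mean by the corresponding vector.
The second-order effects of these two changes cancel. Hence an expected count
is preserved to third order once the vector satisfies one homogeneous linear
equation. No lower bound on a Jacobian is needed, and the motion can continue
until the rank is about the number of equations. This is a deterministic form
of Eldan's stochastic localization~\cite{Eldan}. Localization under linear
constraints, ending in a measure of low rank, was used by
Klartag~\cite{Klartag} and by Eldan, Koehler, and Zeitouni~\cite{EKZ}. It
plays the part that basic solutions of linear programs play
in~\cite{AlonGraur}. From Lovett and Meka~\cite{LovettMeka} we take the
device of imposing an equation only after its error reaches a threshold.

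The second operation restores a large rank without changing the probability
of either sign. It rests on the identity
\begin{equation}\label{eq:tensor}
 \frac{p}{\|u\|}=\frac{p\,\|q\|^2}{\|u\otimes q\otimes q\|},
\end{equation}
where $p$ is a polynomial and $u,q$ are vectors of polynomials. We choose $q$
to spread the undecided points over many directions, using the radial
isotropic position of Barthe~\cite{Barthe} and Forster~\cite{Forster}. Only
$O(k)$ components are needed in $q$, so the degree increases by $O(k^{1/d})$.
A covariance of low rank is then small at most undecided points, and the next
rank reduction removes a fixed fraction of the remaining uncertainty.

Section~\ref{sec:construction} carries out this construction and proves a
more general rounding theorem. Section~\ref{sec:trees} applies it to balanced
trees, to the correction of smoothed bisectors, and to unequal shares. Our
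constants are large, and we make no claim about practical speed or about the
accuracy of the resulting classifiers.

\section{Smoothed cuts and their continuation}\label{sec:construction}

\subsection{Gaussian polynomials on a finite sample}

Let $\mu_1,\ldots,\mu_k$ be rational probability measures on a finite set
$X\subset\Q^d$, and put $\mu=\sum_i\mu_i$, so that $\mu(X)=k$. Let $\Phi$ be
the standard normal distribution function. We use $\|\cdot\|$ for the
Euclidean and operator norms, and $\preceq$ for the usual order on symmetric
matrices. Constants, including zero, have degree zero.

\begin{theorem}[Rounding a smoothed cut]\label{thm:rounding}
Let $g$ be a rational polynomial, let $0<\varepsilon<1/2$ be rational, and
put $\alpha_i=\int\Phi(g)\,d\mu_i$. In time polynomial in the length of the
input and in $1/\varepsilon$, a deterministic algorithm finds a nonzero
polynomial $f$ such that
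\[
 \deg f\le\deg g+C_d\,k^{1/d}\log(1/\varepsilon)
\]
and, for every $i$,
\begin{equation}\label{eq:rounding}
 \mu_i(f>0)\le\alpha_i+\varepsilon,\qquad
 \mu_i(f<0)\le1-\alpha_i+\varepsilon.
\end{equation}
\end{theorem}

The choice $g=0$ gives Theorem~\ref{thm:main}(b). For part (a), let $\mu_i$
be uniform on $X_i$ and take $\varepsilon=1/(4n)$. Each open side contains at
most $n_i/2+1/4$ points of $X_i$, and hence at most $\lfloor n_i/2\rfloor$.
The rest of this section proves Theorem~\ref{thm:rounding}.

If $\zeta$ is a standard Gaussian vector, the random polynomial
$p+\langle\zeta,u\rangle$ is positive at $x$ with probability
$\Phi(p(x)/\|u(x)\|)$ whenever $u(x)\ne0$. We also need to allow points at
which the random polynomial is identically zero.

\begin{definition}\label{def:cut}
A \emph{smoothed cut} $(p,u,y)$ consists of a rational polynomial $p$, a
finite vector $u$ of rational polynomials with $u_1\not\equiv0$, and a
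function $y:X\to[0,1]$, subject to the following conditions. Call $x\in X$
\emph{live} if $u(x)\ne0$. At a live point put
\[
 r(x)=\frac{p(x)}{\|u(x)\|},\qquad W(x)=e^{-r(x)^2/4},
\]
and require $y(x)=\Phi(r(x))$. At every other point of $X$ require $p(x)=0$
and put $W(x)=0$. The \emph{uncertainty} of the cut is $\int W\,d\mu$. Its
\emph{degree} is the largest degree of $p$ and the components of $u$.
\end{definition}

A point that is not live lies on the cut, and $y$ records its last
probability. Since $\Phi(-|r|)\le e^{-r^2/2}$, at every point of $X$ we have
\begin{equation}\label{eq:signs}
 \mathbf1_{\{p>0\}}\le y+W,\qquad \mathbf1_{\{p<0\}}\le1-y+W.
\end{equation}
Our task is therefore to make the uncertainty small while nearly preserving
the integrals $\int y\,d\mu_i$.

\subsection{Spreading the sample in a feature space}

A linear map can spread a weighted set of directions evenly unless some
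subspace carries too much weight. This alternative is well known
\cite{Barthe,Forster}, and Hardt and Moitra~\cite{HardtMoitra} studied its
algorithmic form. We need a version in which heavy subspaces are sent to
zero, and include its short proof.

The proof uses two standard facts. A rational submodular set function can be
minimized in polynomial time if it can be evaluated in polynomial
time~\cite{GLS}. Also, if nonnegative weights on a finite family of vectors
give each subfamily a weight at most its rank, then the weight vector is a
convex combination of indicators of linearly independent
subfamilies~\cite{Edmonds}.

\begin{proposition}[Spreading weighted vectors]\label{prop:spread}
Let $v_x\in\Q^M$, $x\in Y$, be a finite family with rational weights
$\lambda_x\ge0$ of sum at most one. In deterministic polynomial time one can
find a nonzero rational $M\times M$ matrix $Q$ such that
\[
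 \sum_{x:\,Qv_x\ne0}\lambda_x\,
 \frac{(Qv_x)(Qv_x)\tp}{\|Qv_x\|^2}\preceq\frac{16}{M}\,I .
\]
\end{proposition}

\begin{proof}
For $S\subset Y$ let $\rk S$ be the rank of $(v_x)_{x\in S}$. Find a
minimizer $Y_0$ of the submodular function $\rk S-\frac M2\lambda(S)$.
Comparison with the empty set gives $\rk Y_0\le M/2$. The orthogonal
projection $\Pi$ whose kernel is spanned by $(v_x)_{x\in Y_0}$ is therefore
nonzero. Let $Y_1=\{x:\Pi v_x\ne0\}$, which is disjoint from $Y_0$. For
$x\in Y_1$ let $a_x$ be the integer vector obtained from $\Pi v_x$ by
clearing denominators. By minimality, for $S\subset Y_1$ the rank of
$(a_x)_{x\in S}$ is
\[
 \rk(S\cup Y_0)-\rk Y_0\ge\tfrac M2\lambda(S).
\]
Thus $(M\lambda_x/2)_{x\in Y_1}$ is a convex combination of indicators of
sets $S$ for which $(a_x)_{x\in S}$ is independent.

Let $T$ be invertible with $\|T\|\le1$. Independent integer vectors span a
parallelepiped of volume at least one, and $T$ multiplies this volume by at
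least $|\det T|$. Hadamard's inequality gives
$\prod_{x\in S}\|Ta_x\|\ge|\det T|$ for each such $S$. Averaging the
logarithms, we obtain
\[
 \Psi(T):=\frac M2\sum_{x\in Y_1}\lambda_x\log\|Ta_x\|-\log|\det T|\ge0 .
\]

Start with $T=I$, and write $b_x=Ta_x/\|Ta_x\|$. If the rational matrix
$\sum_{x\in Y_1}\lambda_xb_xb_x\tp$ is at most $(16/M)I$, return $Q=T\Pi$.
Otherwise, rounding an approximate top eigenvector gives an integer vector
$z$, with entries of $O(\log M)$ bits, such that $\hat z=z/\|z\|$ satisfies
$\sum_x\lambda_x\langle b_x,\hat z\rangle^2\ge8/M$. Replace $T$ by
$(I-\frac12\hat z\hat z\tp)T$. This preserves $\|T\|\le1$, halves the
determinant, and multiplies $\|Ta_x\|^2$ by
$1-\frac34\langle b_x,\hat z\rangle^2$. The change in $\Psi$ is at most
\[
 -\frac M2\cdot\frac38\cdot\frac8M+\log2<-\frac12 .
\]
Hence there are at most $2\Psi(I)$ replacements, a number polynomial in the
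input length. Each adds $O(\log M)$ bits to the numerators and the common
denominator of $T$.
\end{proof}

\subsection{Continuation in the mean and the covariance}

The next statement replaces a Gaussian vector by one of low rank with nearly
the same means of given functions. Rank $k+2$ always suffices. A smaller rank
suffices when the functions have small total variance.

\begin{proposition}[Reduction of rank]\label{prop:rank}
Let $h_0,h_1,\ldots,h_k$ be bounded smooth functions on $\R^\nu$, and put
$h_{k+1}=\sum_{i=1}^kh_i^2$. Suppose that the derivatives of orders one, two
and three of $h_0,\ldots,h_{k+1}$ along every unit vector are bounded by an
integer $\Lambda\ge1$. Let $\xi$ be a centred Gaussian vector with rational
covariance $\Sigma_0\preceq I$, and assume $\E h_i(\xi)=0$ for $1\le i\le k$.
Let $0<\tau\le1$ be rational, and let the integer $J\in\{1,\ldots,k\}$
satisfy
\begin{equation}\label{eq:J}
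 J=k\qquad\text{or}\qquad \E h_{k+1}(\xi)\le J\tau^2/16 .
\end{equation}
Then there are $m\in\Q^\nu$ and a rational $(J+2)\times\nu$ matrix $B$, with
$\|B\|\le1$, such that the Gaussian vector $Z$ with mean $m$ and covariance
$B\tp B$ satisfies
\[
 |\E h_i(Z)-\E h_i(\xi)|\le\tau\qquad(0\le i\le k).
\]
They can be computed deterministically from approximate Gaussian means of the
$h_j$ and their gradients. The number of these evaluations, the reciprocal of
their accuracy, the remaining work, and the bit lengths of $m$ and $B$ are
bounded by a polynomial in $\nu$, $k$, $\Lambda$, $1/\tau$ and the bit
lengths of $\Sigma_0$ and $\tau$.
\end{proposition}

\begin{proof}
Let $F_j(m,\Sigma)$ be the mean of $h_j$ under $N(m,\Sigma)$, and let
$\nabla F_j$ be its gradient in $m$. We first record two estimates. If
$ee\tp\preceq\Sigma$, then
\begin{equation}\label{eq:step}
 \bigl|F_j(m+e,\Sigma-ee\tp)-F_j(m,\Sigma)
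 -\langle\nabla F_j(m,\Sigma),e\rangle\bigr|\le\Lambda\|e\|^3 .
\end{equation}
To see this, put $G(t)=F_j(m+te,\Sigma-ee\tp)$, so that
$|G'''|\le\Lambda\|e\|^3$. With $\gamma$ standard normal, the three terms on
the left are $G(1)$, $\E G(\gamma)$ and $\E G'(\gamma)$. By Taylor's formula
and $\E|\gamma|^3<2$, they differ from
\[
 G(0)+G'(0)+\tfrac12G''(0),\qquad G(0)+\tfrac12G''(0),\qquad G'(0)
\]
by at most $1/6$, $1/3$ and $1/2$ times $\Lambda\|e\|^3$, respectively. This
proves~\eqref{eq:step}. Adding an independent centred Gaussian vector and
using Taylor's formula to second order also gives
\begin{equation}\label{eq:trace}
 |F_j(m,\Sigma)-F_j(m,\Sigma')|\le\tfrac12\Lambda\tr(\Sigma-\Sigma')
 \qquad(0\preceq\Sigma'\preceq\Sigma).
\end{equation}

\emph{The procedure.} We describe it first with exact gradients. Put
$\theta=\tau^2/16$ and $\delta=\theta/(4\nu\Lambda)$, and start from
$(m,\Sigma)=(0,\Sigma_0)$. The indices $0$ and $k+1$ are \emph{fixed} from
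the beginning. Before each step compute $F_1,\ldots,F_k$ to within $\theta$,
and fix permanently every index whose computed value exceeds $\tau/2$ in
absolute value. Let the columns of $\Gamma$ be the gradients $\nabla F_j$ of
the fixed indices. With $+$ denoting the pseudoinverse, put
\[
 \Sigma^*=\Sigma-\Sigma\Gamma(\Gamma\tp\Sigma\Gamma)^+\Gamma\tp\Sigma .
\]
This is the conditional covariance of a vector of covariance $\Sigma$, given
its scalar products with those columns. In particular,
$0\preceq\Sigma^*\preceq\Sigma\preceq I$ and $\Sigma^*\Gamma=0$, and the rank
of $\Sigma-\Sigma^*$ is at most the number of fixed indices.

If $\tr\Sigma^*\le\delta$, stop and return the mean $m$ and the covariance
$\Sigma-\Sigma^*$. Otherwise choose a column of $\Sigma^*$ whose diagonal
entry exceeds $\delta/\nu$, and let $e$ be $\delta$ times this column. Then
\[
 \Gamma\tp e=0,\qquad \delta^2/\nu\le\|e\|\le\delta,\qquad
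 ee\tp\preceq(\Sigma^*)^2\preceq\Sigma .
\]
Replace $(m,\Sigma)$ by $(m+e,\Sigma-ee\tp)$ and repeat.

\emph{The errors.} A step lowers the trace by $\|e\|^2$. Hence
$\sum\|e\|^2\le\nu$, and there are at most $\nu^3/\delta^4$ steps. By
\eqref{eq:step} and \eqref{eq:trace}, each of the following changes is at
most $\theta$:
\begin{enumerate}
\item[(i)] the change of any $F_j$ in one step, bounded by $2\Lambda\delta$;
\item[(ii)] the total change of $F_j$ in the steps after $j$ is fixed,
bounded by $\Lambda\delta\sum\|e\|^2$;
\item[(iii)] the change of any $F_j$ in the final removal of $\Sigma^*$,
bounded by $\Lambda\delta/2$.
\end{enumerate}
Thus $F_0$ changes by at most $2\theta\le\tau$. For $1\le i\le k$ we have
$|F_i|\le\tau/2+\theta$ while $i$ is not fixed, and $|F_i|\le\tau/2+2\theta$
when it becomes fixed. Its final absolute value is at most
$\tau/2+4\theta\le\tau$.

\emph{The rank.} Suppose that $j\ge1$ of the indices $1,\ldots,k$ are fixed
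just before the final removal. Each of them has
$|F_i|>\tau/2-2\theta>\tau/4$. In the second case of~\eqref{eq:J}, Jensen's
inequality and (ii) give
\[
 \frac{j\tau^2}{16}<\sum_{i=1}^kF_i^2\le F_{k+1}
 \le\frac{J\tau^2}{16}+\theta=\frac{(J+1)\tau^2}{16}.
\]
So $j\le J$ in both cases. The returned covariance has rank at most $J+2$ and
is at most $I$.

\emph{Finite precision.} Put $K=2\nu^3/\delta^4$. Use dyadic approximations
to the gradients with error at most $\theta/(8K)$, and compute $\Sigma^*$ and
$e$ from them exactly. After each step, move $\Sigma$ slightly towards $I/2$
and round $m$ and $\Sigma$ to a dyadic grid, keeping
$0\preceq\Sigma\preceq I$. The function $F_j$ is $\Lambda$-Lipschitz in $m$.
It is $2\nu\Lambda$-Lipschitz in $\Sigma$, as one sees from~\eqref{eq:trace}
by comparing $\Sigma$ and $\Sigma'$ with $\Sigma+\|\Sigma-\Sigma'\|I$. A grid
of inverse polynomial mesh therefore changes each $F_j$ by at most
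$\theta/(8K)$ and the trace by at most $\delta^4/(2\nu^2)$. A step now lowers
the trace by at least $\|e\|^2/2$. There are at most $K$ steps, we have
$\sum\|e\|^2\le2\nu$, and the changes in (i) and (ii) are still at most
$\theta$.

Finally, symmetric Gaussian elimination writes $\Sigma-\Sigma^*$ as a sum of
$J+2$ rational matrices $c_ll_l\,l_l\tp$ with $c_l\ge0$. Take the rows of $B$
to be $\sqrt{c_l}\,l_l\tp$, with each square root rounded down to a rational
number with relative error at most $\delta/(2\nu)$. This discards a further
trace of at most $\delta$, so the change in (iii) is also at most $\theta$.
\end{proof}

\subsection{One stage of the construction}

We now combine the two propositions by means of the
identity~\eqref{eq:tensor}.

\begin{proposition}[Reduction of uncertainty]\label{prop:stage}
Let $(p,u,y)$ be a smoothed cut with uncertainty at most $A$, and let
$0<\tau\le\min\{1,A\}$, where $A$ and $\tau$ are rational. Put
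$J=\min\{k,\lceil A/\tau\rceil\}$. There is a smoothed cut $(p',u',y')$ with
uncertainty at most $A/4$ such that
\begin{equation}\label{eq:stage}
 \Bigl|\int(y'-y)\,d\mu_i\Bigr|\le\tau\qquad(1\le i\le k).
\end{equation}
The degree increases by at most $C_dJ^{1/d}$, and $u'$ has $J+2$ more
components than $u$.
\end{proposition}

\begin{proof}
Put $M=2^{17}(J+2)$ and $\rho=2^{-7}$. For each live point choose a dyadic
number $w(x)$ with
\[
 W(x)+\frac A{2k}\le w(x)\le W(x)+\frac Ak .
\]
The sum of $\mu(x)w(x)$ over the live points is at most $2A$.

\emph{Restoring the rank.} Let $v$ be a vector of $M$ distinct monomials in
which every exponent is less than $M^{1/d}$. Their degrees are at most
$dM^{1/d}$. Apply Proposition~\ref{prop:spread} to the vectors $v(x)$ of the
live points, with weights $\mu(x)w(x)/(2A)$. Put
\[
 q=Qv,\qquad U=u\otimes q\otimes q .
\]
The vector $q$ is not identically zero, since $Q\ne0$ and the monomials are
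independent. Let $Y$ be the set of live points at which $q\ne0$. All sums
over $x$ below are taken over $Y$, and we omit the argument $x$ when this is
convenient. For $x\in Y$ put $\phi_x=U(x)/\|U(x)\|\in\R^\nu$, where $\nu$ is
the number of components of $U$.

The vector $\phi_x$ has the form $a\otimes b$, with $a$ a unit vector and
$b=q(x)/\|q(x)\|$. Hence $\phi_x\phi_x\tp\preceq I\otimes bb\tp$, and
Proposition~\ref{prop:spread} gives
\begin{equation}\label{eq:spread}
 \sum_x\mu w\,\phi_x\phi_x\tp\preceq\kappa I,\qquad
 \kappa=\frac{32A}M=\frac{2^{-12}A}{J+2}.
\end{equation}

\emph{The functions to be preserved.} For $z\in\R^\nu$ put
$t_x(z)=(r(x)+\langle\phi_x,z\rangle)/\rho$, and define
\[
 h_0(z)=\sum_x\frac{\mu}{\rho w}\,e^{-t_x(z)^2/2},\qquad
 h_i(z)=\sum_x\mu_i\,\bigl(\Phi(t_x(z))-y\bigr)\quad(1\le i\le k).
\]
If $Z$ has distribution $N(m,\Sigma)$, write
\begin{equation}\label{eq:new-r}
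 s(x)=\bigl(\rho^2+\phi_x\tp\Sigma\phi_x\bigr)^{1/2},\qquad
 r'(x)=\frac{r(x)+\langle\phi_x,m\rangle}{s(x)}.
\end{equation}
The convolution formula for normal distributions gives
\begin{equation}\label{eq:convolution}
 \E\,\Phi(t_x(Z))=\Phi(r'(x)),\qquad
 \E\,\frac{e^{-t_x(Z)^2/2}}{\rho}=\frac{e^{-r'(x)^2/2}}{s(x)}.
\end{equation}
For $\xi$ with distribution $N(0,(1-\rho^2)I)$ we have $s=1$ and $r'=r$.
Therefore $\E h_i(\xi)=0$ for $i\ge1$, and
\begin{equation}\label{eq:h0}
 \E h_0(\xi)=\sum_x\frac{\mu W^2}{w}\le A.
\end{equation}

We next check~\eqref{eq:J}. For $i\ge1$ and a unit vector $e$, the
Cauchy--Schwarz inequality, \eqref{eq:spread}, and
$\Phi'(t)^2\le e^{-t^2/2}$ give
\[
 \langle\nabla h_i,e\rangle^2
 \le\Bigl(\sum_x\mu_iw\,\langle\phi_x,e\rangle^2\Bigr)
    \Bigl(\sum_x\frac{\mu_i\,\Phi'(t_x)^2}{\rho^2w}\Bigr)
 \le\frac\kappa\rho\sum_x\frac{\mu_i}{\rho w}\,e^{-t_x^2/2}.
\]
Thus $\sum_{i=1}^k\|\nabla h_i\|^2\le(\kappa/\rho)h_0$ everywhere. The
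Gaussian Poincar\'e inequality states that
$\operatorname{Var}h(\xi)\le\E\|\nabla h(\xi)\|^2$ when the covariance of
$\xi$ is at most $I$; see~\cite[Chapter~3]{BLM}. Together with
\eqref{eq:h0}, it yields
\[
 \sum_{i=1}^k\E h_i(\xi)^2\le\frac{\kappa A}\rho=\frac{A^2}{32(J+2)}.
\]
If $J<k$, then $A\le J\tau$, and the right side is at most $J\tau^2/16$.

\emph{The new cut.} Take $m$ and $B$ from Proposition~\ref{prop:rank}, and
from now on use~\eqref{eq:new-r} with $\Sigma=B\tp B$. Define
\begin{equation}\label{eq:update}
 p'=\|q\|^2p+\langle m,U\rangle,\qquad
 u'=\bigl(\rho\|q\|^2u,\;BU\bigr).
\end{equation}
These are rational polynomials, and $u'_1=\rho\|q\|^2u_1\not\equiv0$. The
degree has increased by at most $2dM^{1/d}\le C_dJ^{1/d}$. Both $p'$ and $u'$
vanish on $X\setminus Y$, where we put $y'=y$. On $Y$ we have
$\|U\|=\|q\|^2\|u\|$ and $\|u'\|=s\|U\|>0$. Consequently $p'/\|u'\|=r'$
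there, and we put $y'=\Phi(r')$. This is a smoothed cut. By
\eqref{eq:convolution}, $\int(y'-y)\,d\mu_i=\E h_i(Z)$, which
proves~\eqref{eq:stage}.

\emph{The new uncertainty.} Put $W'=e^{-r'^2/4}$ on $Y$. By
\eqref{eq:convolution}, \eqref{eq:h0} and $\tau\le A$,
\[
 \sum_x\frac{\mu W'^2}{ws}=\E h_0(Z)\le2A .
\]
Since $\tr B\tp B\le J+2$, inequality~\eqref{eq:spread} gives
\[
 \sum_x\mu ws^2\le2A\rho^2+\kappa(J+2)\le2^{-11}A .
\]
By Cauchy--Schwarz, $\sum_x\mu ws\le(2A\cdot2^{-11}A)^{1/2}=A/32$. A second
application of the same inequality finishes the proof:
\[
 \sum_x\mu W'\le\Bigl(\sum_x\frac{\mu W'^2}{ws}\Bigr)^{1/2}
 \Bigl(\sum_x\mu ws\Bigr)^{1/2}\le\frac A4 .\qedhere
\]
\end{proof}

The function $h_0$ has a separate role from the class functions. Small
variance alone would not decide a point, because the mean could approach zero
there as well. The mean of $h_0$ is a weighted sum of the densities of the
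random polynomial at the value zero. Keeping it bounded prevents this from
happening at many points.

\subsection{Iteration and the cost of construction}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Begin with $p=g$, $u=(1)$ and $y=\Phi(g)$. The uncertainty is at most $k$.
Put
\[
 A_\ell=k\,4^{-\ell},\qquad \tau_\ell=\varepsilon\,2^{-\ell-2},
\]
and let $L$ be the least integer with $A_L\le\varepsilon/2$. Then
$L=O(\log(k/\varepsilon))$, and $\tau_\ell<A_\ell$ for $0\le\ell<L$. Apply
Proposition~\ref{prop:stage} with $A=A_\ell$ and $\tau=\tau_\ell$ for
$\ell=0,\ldots,L-1$. The final smoothed cut satisfies
\[
 \int W\,d\mu\le\frac\varepsilon2,\qquad
 \Bigl|\int y\,d\mu_i-\alpha_i\Bigr|\le\sum_\ell\tau_\ell
 \le\frac\varepsilon2 .
\]
If $p\not\equiv0$, take $f=p$. Then~\eqref{eq:rounding} follows from
\eqref{eq:signs}. If $p\equiv0$, then $W=1$ at all live points, so their
total $\mu$-mass is at most $\varepsilon/2$. In this case take $f=u_1$, which
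is nonzero and vanishes at the other points of $X$.

\emph{The degree.} Stage $\ell$ uses
\[
 J_\ell=\min\bigl\{k,\ \lceil4k\,2^{-\ell}/\varepsilon\rceil\bigr\}.
\]
The stages with $2^\ell\le4/\varepsilon$ contribute
$O(k^{1/d}\log(1/\varepsilon))$ to $\sum_\ell J_\ell^{1/d}$. In the later
stages $J_\ell^{1/d}\le1+(4k\,2^{-\ell}/\varepsilon)^{1/d}$, so they
contribute at most $L$ plus a geometric series with sum $O(k^{1/d})$. Since
$\log k=O(k^{1/d})$, the stated bound follows.

\emph{The running time.} The vector $u$ never has more than $1+L(k+2)$
components, and $M=O(k)$. Hence $\nu=O(k^3L)$. For $1\le i\le k$, the
function $h_i$ and its first three directional derivatives are bounded by an
absolute constant. For $h_0$ they are bounded by a constant times
$\sum_x\mu/w\le2k^2/A_\ell\le4k^2/\varepsilon$. We may therefore take
$\Lambda=O(k^2/\varepsilon)$. The number $1/\tau_\ell$ is also polynomial in
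$k/\varepsilon$.

Each of $h_0,\ldots,h_{k+1}$, and each coordinate of its gradient, is a sum
of at most $|X|^2$ terms that depend on at most two of the linear forms
$\langle\phi_x,z\rangle$. These terms have polynomially bounded values and
Lipschitz constants. Their Gaussian means are integrals in one or two
variables, and Riemann sums evaluate them to inverse polynomial accuracy in
polynomial time. This needs only approximations of $r(x)$ and $\phi_x$, which
are obtained from the rational numbers $p(x)$, $u(x)$ and $q(x)$.

It remains to bound the lengths of the coefficients. The weights $w(x)$ can
be chosen with $O(\log(k/\varepsilon))$ bits. By
Propositions~\ref{prop:spread} and~\ref{prop:rank}, the lengths of $Q$, $m$
and $B$ are then polynomial in the original input length and
$1/\varepsilon$. This bound does not involve the current coefficients of $p$
and $u$. Formula~\eqref{eq:update} is linear in $(p,u)$. Thus, when the
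coefficients are written over a common denominator, each stage increases
their lengths by a polynomial additive amount. A polynomial of degree $D$ has
at most $(D+1)^d$ coefficients, so the whole computation takes polynomial
time.
\end{proof}

\section{Balanced trees and future work}\label{sec:trees}

\subsection{Strict cuts and balanced trees}

A tree must send every sample point to one child, so its cuts should avoid
the sample. Call the classes \emph{generic} if they are disjoint and, for
every $D$, any collection of at most $\binom{d+D}d$ sample points imposes
independent linear conditions on the polynomials of degree at most $D$. For
given class sizes, this excludes only a proper algebraic set of samples.

We use the perturbation argument of~\cite[Theorem~2.3]{MusinTrees}. On a
generic sample, a nonzero polynomial $f$ of degree $D$ has fewer than
$\binom{d+D}d$ zeros. By solving a linear system we find a polynomial of
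degree at most $D$ with arbitrarily prescribed values $\pm1$ at these zeros.
Adding a sufficiently small positive multiple of it to $f$ preserves all
other signs. Thus the zeros can be assigned to either side at will, in
polynomial time and without raising the degree.

Following~\cite{MusinTrees}, call a binary tree of cuts \emph{strictly
balanced} if the cut at each internal node strictly bisects the part of every
class that reaches the node.

\begin{theorem}[Construction of balanced trees]\label{thm:trees}
Let $X_1,\ldots,X_k\subset\Q^d$ be generic, and suppose that $2^H$ divides
every $n_i$. Each of the following can be computed in deterministic
polynomial time.
\begin{enumerate}
\item[(a)] A complete strictly balanced tree of depth $H$ whose cuts have
degree at most $C_d\,k^{1/d}\log2n$.
\item[(b)] A complete strictly balanced tree of depth $H$ that uses one
polynomial $f_j$ at all nodes of depth $j$, with
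\[
 \sum_{j=0}^{H-1}\deg f_j\le C_d\,(k2^H)^{1/d}\log\frac{2n}{2^H}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For even classes, apply Theorem~\ref{thm:main}(a) and assign the zeros so as
to complete both halves of each class. This gives a strict bisector. Subsets
of a generic sample are generic, and the tree has fewer than $2^H\le n$
internal nodes. This proves (a).

For (b), apply the same construction at depth $j$ to all $k2^j$ parts of the
classes at once. They have even sizes at most $n/2^j$, so
\[
 \deg f_j\le C_d\,(k2^H)^{1/d}\,2^{-(H-j)/d}
 \Bigl(\log\frac{2n}{2^H}+(H-j)\log2\Bigr).
\]
Sum over $j$ and use $n\ge2^H$.
\end{proof}

Part (b) is a polynomial partition in the sense of Guth and Katz in which
each of the $2^H$ open sign regions contains exactly $n_i/2^H$ points of
class $i$. A line meets at most $1+\sum_j\deg f_j$ of these regions. When the
leaves contain a bounded number of points of each class, the logarithm is
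bounded, and the total degree has the same order as in the construction by
Theorem~\ref{thm:classical}.

\subsection{From a smoothed bisector to an exact one}

A numerical method may produce a cut that is attractive for classification
but balances only the smoothed masses. Musin~\cite[Section~3.6]{MusinTrees}
asks for control of the correction needed to obtain exact counts. If the
degree may increase, such a correction can always be computed on a generic
sample. The number of points it moves is governed by the Gaussian tails at
the original cut.

\begin{theorem}[Correction of a smoothed bisector]\label{thm:repair}
Let $X_1,\ldots,X_k\subset\Q^d$ be generic classes of even sizes, with union
$X$. Suppose that a rational polynomial $g$ and a rational $\sigma>0$ satisfy
\[
 \Bigl|\sum_{x\in X_i}\Phi(g(x)/\sigma)-\frac{n_i}2\Bigr|\le\frac12
 \qquad(1\le i\le k).
\]
In deterministic polynomial time one can find a strict common bisector $f$ of
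degree at most $\deg g+C_d\,k^{1/d}\log2n$ such that the regions $f>0$ and
$g>0$ differ in at most
\[
 3k+\sum_{x\in X}\Phi(-|g(x)|/\sigma)
\]
sample points.
\end{theorem}

\begin{proof}
Divide each class into the parts where $g>0$ and $g\le0$. Apply
Theorem~\ref{thm:rounding} to $g/\sigma$ and the uniform measures on the
nonempty parts, with $\varepsilon=1/(8n)$. Consider a part $S$, and put
$E_S=\sum_{x\in S}\Phi(g(x)/\sigma)$. If the resulting polynomial has $a$
positive and $b$ negative values on $S$, then $a\le E_S+1/8$ and
$|S|-b\ge E_S-1/8$. The interval $[a,|S|-b]$ therefore contains a number
$E'_S$ within $1/8$ of $E_S$. By assigning the zeros we can make the positive
count on $S$ equal to either $\lfloor E'_S\rfloor$ or $\lceil E'_S\rceil$.

The sum of the numbers $E'_S$ over the parts of $X_i$ is within $3/4$ of the
integer $n_i/2$. Hence the roundings can be chosen to have sum $n_i/2$. Each
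positive count then differs from $E_S$ by at most $9/8$. A direct search over
the counts in each class, using approximate values of $E_S$, finds admissible
counts with sum $n_i/2$ and errors at most $3/2$. In each of the at most $2k$
parts, the number of points that change sides is then at most
$3/2+\sum_{x\in S}\Phi(-|g(x)|/\sigma)$.
\end{proof}

\subsection{Unequal shares}

The odd-map proof of Theorem~\ref{thm:classical} depends on the symmetry
between two halves. For another common share $\alpha$, projection and the
theorem of Stromquist and Woodall~\cite{StromquistWoodall} give an exact cut
of degree $O(k)$. Our construction uses no symmetry, and gives the exponent
$1/d$ for an approximate cut, uniformly in $\alpha$.

\begin{theorem}[A prescribed share of each measure]\label{thm:share}
Let $\mu_1,\ldots,\mu_k$ be absolutely continuous probability measures on
$\R^d$, let $0<\alpha<1$, and let $0<\varepsilon<1/2$. There is a polynomial
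$f$ of degree at most $C_d\,k^{1/d}\log(1/\varepsilon)$ such that
$|\mu_i(f>0)-\alpha|\le\varepsilon$ for all $i$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is rational. Choose a rational constant $g$
with $|\Phi(g)-\alpha|\le\varepsilon/2$, and rational probability measures
$\mu_{i,j}$ converging weakly to $\mu_i$. Theorem~\ref{thm:rounding}, with
error $\varepsilon/2$, gives nonzero polynomials $f_j$ obeying the stated
degree bound. After positive rescaling and passage to a subsequence, they
converge to a nonzero polynomial $f$.

If $O$ is a bounded open set whose closure lies in $\{f>0\}$, then $f_j>0$ on
$O$ for large $j$. Hence
$\mu_i(O)\le\liminf_j\mu_{i,j}(O)\le\alpha+\varepsilon$. Such sets exhaust
$\{f>0\}$, so $\mu_i(f>0)\le\alpha+\varepsilon$. Similarly
$\mu_i(f<0)\le1-\alpha+\varepsilon$. The zero set of $f$ has measure zero,
and the result follows.
\end{proof}

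\subsection{Remaining questions}

\paragraph{Is the logarithm necessary?}
It arises because each stage needs a new factor $q$ to spread the points that
are still undecided. We do not know whether an exact bisector of degree
$O(k^{1/d})$ can be found in polynomial time. For $d=1$ this is the problem
of splitting a necklace with $O(k)$ cuts. For $d\ge2$, degree
$O((k\log2n)^{1/d})$ is a natural intermediate goal.

\paragraph{Faster continuation.}
The steps in Proposition~\ref{prop:rank} are so short that their third-order
errors never need to be corrected. This makes the method insensitive to
degenerate balance equations, but it gives a polynomial of high degree for
the running time. Longer steps could be used wherever a Newton correction is
well conditioned, with the short steps kept for the remaining cases.

\paragraph{Choosing the initial cut.}
Theorem~\ref{thm:repair} allows a cut to be chosen by a smooth learning
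criterion before exact balance is imposed. It controls the change on the
training sample only. The effect of the added degree on new observations
remains to be studied.

\end{document}
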